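# Hellinger Performance Bounds for Compressed Sensing in Poisson Noise: Expanders and a Square-Root Law for Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for Poisson compressed sensing control the error at the detectors in Hellinger distance. The analysis of expander-based sensing then passes to the $\ell_1$ norm in order to use the RIP-1 property. This paper asks whether Hellinger accuracy can instead be carried back to the signal. For a $k$-sparse signal emitting $T$ photons, direct observation has squared Hellinger risk at most $k$, for every $T$. We show that with $m$ detectors the best possible worst-case risk is $k+\lfloor k^2/m\rfloor\sqrt{T/k}$, up to logarithmic factors in the risk and in $m$. Matching direct observation therefore takes about $\min\{\sqrt{kT},k^2\}$ detectors. The lower bound holds for every flux-preserving matrix, and the upper bound is attained by expander graphs with a polynomial-time decoder. We also show that, with fewer than order $k^2$ detectors, the only $f$-divergences that admit a restricted isometry property are those equivalent to $\ell_1$.

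## I. Introduction

In photon-limited compressed sensing, an intensity vector $x\in\mathbb R_+^n$ is observed through $m\ll n$ independent counts $y\sim\mathrm{Poisson}(\Phi x)$. The instrument can redirect photons but cannot create them. The matrix $\Phi$ must therefore be *flux-preserving*: it is nonnegative, with column sums at most one.

Jafarpour, Willett, Raginsky and Calderbank [1] (see also [2]) took $\Phi$ to be the normalized adjacency matrix of an expander. Their analysis rests on the squared Hellinger distance
$$H^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2 .$$
They first bound $\mathbb E H^2(\Phi\hat x,\Phi x)$ for a penalized likelihood estimate. For quantized sparse candidates, this bound grows only logarithmically with the flux $T=\|x\|_1$. They then convert it into an $\ell_1$ bound, which the RIP-1 property [3] transfers to the signal. It is natural to ask whether the conversion is needed: *how small can $H^2(\hat x,x)$ be made?*

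The two losses answer different questions. An $\ell_1$ error of order $\sqrt{kT}$ arises even without compression, from harmless fluctuations of the bright sources. An $\ell_1$ guarantee therefore permits fainter sources carrying $\sqrt{kT}$ photons to be missed altogether. The Hellinger loss weighs each source against its own shot noise. In particular, the sources misjudged by a factor of two or more have total flux at most $12H^2(\hat x,x)$. Direct observation gives $\mathbb EH^2(y,x)\le k$, however bright the scene is.

Previous bounds for Poisson compressed sensing measure the error of the signal in $\ell_1$ [1], [2] or in $\ell_2$ [4]–[6]. Pensia, Jog and Loh [7] preserve Hellinger distance by a channel tailored to one pair of distributions. The embeddings of Abdullah et al. [8] handle finite sets and are not required to be channels. Thresholds near $k^2$ are known for binary matrices with the $\ell_2$ restricted isometry property [9], for disjunct matrices [10], [11], and for one-bit support recovery (see [12]). We are not aware of earlier work on the Hellinger risk of the signal, or on its trade-off between photons and detectors.

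This paper determines that trade-off up to a logarithmic factor. With $\ell=\log(n/k)$, suitable expanders achieve
$$\mathbb EH^2(\hat x,x)\le C\Big(k\ell+\Big\lfloor\frac{Ck^2\ell}{m}\Big\rfloor\sqrt{T/k}\Big)\tag{1}$$
for all $k$-sparse signals. Every flux-preserving matrix obeys a lower bound of the same form, with $\ell$ replaced by an explicit $\beta\in[1,\ell]$. For the graphs of [1], which have $m\asymp k\ell$, we get $\beta\asymp\ell$. The argument has four elements:

- a relative form of expansion, which counts the collisions suffered by a small set inside a larger one;
- a way of merging detectors that confines all interference to a few sources;
- a decoder that alternates greedy covering with linear estimation; and
- a proof that, in every matrix, $k/2$ columns dominate about $k^2/m$ other columns entry by entry.

## II. Hellinger Distance and Expander Graphs

We call the variable nodes $i\in[n]$ *sources* and the check nodes $j\in[m]$ *detectors*. Graphs have left degree $d$, neighborhoods are written $\mathcal N(\cdot)$, and $\Phi=A/d$ is the normalized adjacency matrix. We write $u(S)=\sum_{i\in S}u_i$, and $u_S$ for the restriction of $u$ to $S$. Square roots, absolute values and positive parts of vectors are taken entrywise. The letters $c,C$ denote positive absolute constants.

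The metric $H$ does not increase when coordinates are merged or deleted. It also satisfies
$$H^2(u,v)\le\|u-v\|_1,\qquad u(S)\le 2v(S)+2H^2(u,v).\tag{2}$$

**Definition II.1 (Relative expander).** For $F\subseteq U\subseteq[n]$, let
$$\mathrm{coll}(F,U)=\sum_{j\in\mathcal N(F)}\big(|\mathcal N(j)\cap U|-1\big).$$
For $0<\gamma\le1$, a graph is a *$(K,\gamma)$-relative expander* if
$$\mathrm{coll}(F,U)\le\frac d{16}\max\{|F|,\gamma|U|\}\qquad\text{whenever }F\subseteq U,\ |U|\le K .$$

Recall that a $(K,\epsilon)$-expander has $|\mathcal N(U)|\ge(1-\epsilon)d|U|$ for $|U|\le K$. We have $\mathrm{coll}(F,U)\le\mathrm{coll}(U,U)=d|U|-|\mathcal N(U)|$. Hence every $(K,\epsilon)$-expander with $\epsilon\le1/16$ is a $(K,16\epsilon)$-relative expander, and every $(K,\gamma)$-relative expander is a $(K,1/16)$-expander.

For $K\asymp k$, the usual existence theorem gives $\epsilon$ of order $\sqrt{k\ell/m}$. The parameter $\gamma$ can be as small as the square of this. The construction is the standard random one, which is also used for the related list union-free families of [12].

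**Proposition II.2.** Let $C_0=2^{17}$, $n\ge16k$ and $m\ge C_0k\ell$. There is a $(16k,\gamma)$-relative expander with $m$ detectors and $\gamma\le C_0k\ell/m$.

*Proof.* Put $K=16k$, $d=\lfloor m/(120K)\rfloor$, $a=\log(n/K)+3\le 2\ell$, and $\gamma=16a/d\le C_0k\ell/m$. Form $d$ disjoint blocks of $120K$ detectors. Each source independently picks one uniform detector in each block.

Fix $F\subseteq U$ of sizes $f$ and $u\le K$. Expose the edges of $F$ first, and then those of $U\setminus F$. Then $\mathrm{coll}(F,U)$ counts the edges that land on a detector already picked by a member of $F$. Each edge does so with conditional probability at most $f/(120K)$.

Let $t$ be the least integer exceeding $\frac d{16}\max\{f,\gamma u\}$. Since $t\ge df/16$, $t\ge au$ and $16e^2<120$,
$$\Pr[\mathrm{coll}(F,U)\ge t]\le\Big(\frac{eud}{t}\cdot\frac f{120K}\Big)^t\le\Big(\frac u{eK}\Big)^{au}\le\Big(\frac{u}{e^3n}\Big)^u .$$
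There are at most $(2en/u)^u$ pairs with $|U|=u$, and $\sum_{u\ge1}(2/e^2)^u<1$. ∎

The next lemma is the geometric fact behind our upper bounds. Each source of a given set receives its own group of detectors. Few groups are contaminated, and no source leaks much into the groups of the others.

**Lemma II.3 (Merging).** In a $(K,\gamma)$-relative expander, let $|L|\le K$. One can find in polynomial time pairwise disjoint sets $J_i\subseteq\mathcal N(i)$, $i\in L$, with $|J_i|\ge d/2$ and the following property. The $L\times L$ matrix
$$B_{ii}=0,\qquad B_{ii'}=|J_i\cap\mathcal N(i')|/|J_i|\quad(i\ne i')$$
has at most $\lfloor\gamma|L|/4\rfloor$ nonzero rows, and its column sums are at most $\gamma/6$.

*Proof.* For nonempty $U\subseteq L$, let $F=F(U)$ consist of the members of $U$ that share more than $d/2$ of their detectors with other members. A detector with $s\ge2$ neighbors in $U$ satisfies $s\le2(s-1)$. Thus $|F|d/2<2\,\mathrm{coll}(F,U)$ if $F\neq\emptyset$, and Definition II.1 gives
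$$|F|<\gamma|U|/4,\qquad \mathrm{coll}(F,U)\le\gamma d|U|/16 .$$
At most $\mathrm{coll}(F,U)$ edges join $U\setminus F$ to $\mathcal N(F)$, and $|U\setminus F|\ge3|U|/4$. Hence some $i'\in U\setminus F$ has
$$|\mathcal N(i')\cap\mathcal N(F(U))|\le\gamma d/12.\tag{3}$$

Start from $U_0=L$ and delete such a source repeatedly, obtaining $U_0\supset U_1\supset\cdots$. Let $\tau(i)$ be the first $t$ with $i\in U_t\setminus F(U_t)$. Let $J_i$ consist of the detectors of $i$ that are adjacent to no other member of $U_{\tau(i)}$. Then $|J_i|\ge d/2$.

If $i\ne i'$ and $\tau(i)\le\tau(i')$, then $i'\in U_{\tau(i)}$, so $J_i$ misses $\mathcal N(i')$. The sets $J_i$ are therefore disjoint. Row $i$ of $B$ vanishes if $\tau(i)=0$, that is, unless $i\in F(L)$.

Finally, suppose that $i'$ is the source deleted from $U_t$. If $J_i$ meets $\mathcal N(i')$ and $i\ne i'$, then $\tau(i)>t$, so $i\in F(U_t)$. By disjointness and (3), column $i'$ sums to at most $(\gamma d/12)/(d/2)=\gamma/6$. ∎

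For $u$ supported on $L$, the merged measurements are
$$(\Phi u)(J_i)=\frac{|J_i|}{d}\,\big((I+B)u\big)_i .\tag{4}$$
The inverse $(I+B)^{-1}$ is bounded entrywise in absolute value by $P=\sum_{r\ge0}B^r$, whose column sums are at most $6/5$. A first consequence is a Hellinger counterpart of RIP-1.

**Theorem II.4.** Let $\Phi$ come from a $(K,\gamma)$-relative expander. Let $u,v\ge0$ be supported on a common set of size at most $K$, with $\|u\|_1,\|v\|_1\le T$. Then $\eta=H(\Phi u,\Phi v)$ satisfies
$$H^2(u,v)\le2\eta^2+4\sqrt{\gamma T}\,\eta .$$
If $\gamma K<4$, the last term can be omitted.

*Proof.* Apply Lemma II.3 to the common set. Put $\bar u=(I+B)u$, $\bar v=(I+B)v$ and $\bar\Delta=|\sqrt{\bar u}-\sqrt{\bar v}|$. By (4), $\|\bar\Delta\|_2^2\le2\eta^2$. If $\gamma K<4$, then $B=0$ and we are done.

In general, put $\Delta=|\sqrt u-\sqrt v|$, $s=\sqrt u+\sqrt v$ and $r=\sqrt{Bu}+\sqrt{Bv}$. From $u-v=\bar u-\bar v-B(u-v)$ we get
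$$\Delta_is_i\le\bar\Delta_i(s_i+r_i)+(B|u-v|)_i .$$
Multiply by $\Delta_i/s_i\le1$ and use $2\Delta_i\bar\Delta_i\le\Delta_i^2+\bar\Delta_i^2$. This gives
$$\Delta_i^2\le\bar\Delta_i^2+2\bar\Delta_ir_i+2(B|u-v|)_i,$$
which is trivially true also when $s_i=0$. Now $\|r\|_2\le2\sqrt{\gamma T/6}$, and by Cauchy–Schwarz $\|u-v\|_1\le\frac65\|\bar u-\bar v\|_1\le4\eta\sqrt T$. Summing over $i$ yields $H^2(u,v)\le 2\eta^2+(4\sqrt{\gamma/3}+4\gamma/3)\eta\sqrt T$, which implies the claim. ∎

Inserting an error $\eta^2\approx k$ at the detectors gives an excess term $\sqrt{\gamma kT}$. The decoder of the next section reduces this to $\gamma\sqrt{kT}$.

## III. Recovery from Poisson Counts

For a flux-preserving $\Phi$, let $y\sim\mathrm{Poisson}(\Phi x)$ and define
$$R(\Phi)=\inf_{\hat x}\ \sup\big\{\mathbb EH^2(\hat x,x):\ x\ge0,\ \|x\|_0\le k,\ \|x\|_1\le T\big\}.$$
The infimum is over nonnegative, possibly randomized estimators. Our upper bound also covers almost sparse signals. For any $x\ge0$, let $S^*$ index its $k$ largest entries, and put $\sigma_k(x)=x([n]\setminus S^*)$.

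Let $\Phi$ come from a $(16k,\gamma)$-relative expander, with $n\ge16k$ and $T\ge2$. The decoder runs for $t_*=\lceil\log_4T\rceil$ rounds, and each round uses two batches of photons. Each detected photon is assigned independently to at most one batch. Each batch of round $t$ receives it with probability $p_t=2^{t-t_*-2}$. This is possible because $\sum_t2p_t<1$. The batches are independent, and those of round $t$ have law $\mathrm{Poisson}(p_t\Phi x)$.

Start from $\hat x^0=0$. Round $t$, with batches $y'$ and $y''$, has three steps.

1. **Cover.** Let $S$ index the $k$ largest entries of $\hat x^{t-1}$. Add $7k$ further sources one at a time, each time maximizing the number of photons of $y'$ in the neighborhood of the current set. Call the result $S'$.
2. **Close.** Let $L=\{i:|\mathcal N(i)\cap\mathcal N(S')|>d/2\}$.
3. **Estimate.** Apply Lemma II.3 to $L$ and put $\xi_i=d\,y''(J_i)/(p_t|J_i|)$. Set $\hat x^t=((I+B)^{-1}\xi)_+$ on $L$, and $\hat x^t=0$ elsewhere.

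The output is $\hat x=\hat x^{t_*}$, and every step takes polynomial time.

Step 3 is legitimate because $|L|\le16k$. Otherwise $S'$ and $8k$ members of $L\setminus S'$ would form a set of $16k$ sources with fewer than $12kd$ neighbors, contradicting expansion.

The cycle of enlarging, estimating and pruning follows CoSaMP [13]. Localizing a support by group testing and then estimating from fresh samples appears in Chen, Kairouz and Özgür [14].

## IV. Performance of the Decoder on Almost Sparse Signals

Fix $x\ge0$ with $\|x\|_1\le T$. Write $\sigma=\sigma_k(x)$, $p=p_t$ and $g=\lfloor4\gamma k\rfloor$. We first show that the list $L$ misses little flux.

**Lemma IV.1.** Conditionally on $S$,
$$\mathbb E\,x(L^c)\le3\sigma+3e^{-7}x(S^c)+28k\ell/p .$$

*Proof.* For $V\subseteq[n]$, let $Y(V)$ be the number of photons of $y'$ outside $\mathcal N(V)$. It is Poisson with mean $p\nu(V)$, where $\nu(V)=(\Phi x)([m]\setminus\mathcal N(V))\le x(V^c)$.

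We use the usual analysis of greedy covering [15]. If the current set is $V\supseteq S$, the $k$ members of $S^*$ together cover at least $Y(V)-Y(S\cup S^*)$ new photons. The greedy choice covers at least a fraction $1/k$ of this number. After $7k$ steps,
$$Y(S')\le Y(S\cup S^*)+e^{-7}Y(S),\qquad\text{so}\qquad\mathbb EY(S')\le p\big(\sigma+e^{-7}x(S^c)\big).$$

For each fixed $V$ we have $\mathbb E\exp\big(p\nu(V)/2-Y(V)\log2\big)=1$. There are at most $\binom n{7k}\le e^{7k\ell}$ possible sets $S'$. Summing over them and applying Jensen's inequality gives
$$\mathbb E\big[p\nu(S')/2-Y(S')\log2\big]\le7k\ell .$$
Each source outside $L$ sends at least half of its flux outside $\mathcal N(S')$. Hence $x(L^c)\le2\nu(S')$, and the claim follows from $4\log2<3$. ∎

**Lemma IV.2.** Conditionally on $L$,
$$\mathbb EH^2(\hat x^t,x)\le6x(L^c)+\big(288k+2g\sqrt{T/k}\big)/p .$$

*Proof.* Write $\xi=\xi^{\rm in}+\xi^{\rm out}$, according to whether a photon comes from $L$ or from $L^c$. Put $z=(I+B)^{-1}\xi^{\rm in}$. Since the $J_i$ are disjoint, $\mathbb E\|\xi^{\rm out}\|_1\le2x(L^c)$. By (2), $H^2(\hat x^t_L,z_+)\le\frac65\|\xi^{\rm out}\|_1$. The triangle inequality gives
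$$\mathbb EH^2(\hat x^t,x)\le6x(L^c)+2\,\mathbb EH^2(z_+,x_L).\tag{5}$$

The coordinates of $\xi^{\rm in}$ are independent. By (4), their means are $((I+B)x_L)_i$, and their variances are at most $2/p$ times their means. Thus $\mathbb Ez=x_L$. The entries of $P$ are at most $6/5$, and $P(I+B)=I+2BP$. With $q=BPx_L$, we get
$$\operatorname{Var}z_i\le\frac{12}{5p}(x_i+2q_i)\le\frac9p\max\{x_i,q_i\}.$$
By Lemma II.3, the vector $q$ has at most $g$ nonzero entries, and $\|q\|_1\le\gamma T/5$.

The loss in coordinate $i$ is at most $|z_i-x_i|$, and at most $(z_i-x_i)^2/x_i$ if $x_i>0$. Its expectation is therefore at most $9/p$ when $q_i<x_i$, and at most $3\sqrt{q_i/p}$ otherwise. By Cauchy–Schwarz,
$$\mathbb EH^2(z_+,x_L)\le144k/p+3\sqrt{g\gamma T/(5p)} .$$
If $g=0$, the last term vanishes. If $g\ge1$, then $\gamma\le g/(2k)$, and the last term is at most $g\sqrt{T/k}/p$. Substituting into (5) completes the proof. ∎

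**Theorem IV.3.** Let $\Phi$ come from any $(16k,\gamma)$-relative expander. For every $x\ge0$ with $\|x\|_1\le T$, the decoder of Section III satisfies
$$\mathbb EH^2(\hat x,x)\le26\,\sigma_k(x)+Ck\ell+16\lfloor4\gamma k\rfloor\sqrt{T/k}.$$

*Proof.* Let $\rho_t=\mathbb EH^2(\hat x^t,x)$, so that $\rho_0\le T$. In round $t$, the set $S$ carries at least as much of $\hat x^{t-1}$ as $S^*$ does. Applying (2) twice gives
$$x(S^c)\le4\sigma+6H^2(\hat x^{t-1},x).$$
Put $W=168k\ell+288k+2g\sqrt{T/k}$. Lemmas IV.1 and IV.2 yield
$$\rho_t\le18\sigma+18e^{-7}(4\sigma+6\rho_{t-1})+W/p_t\le\rho_{t-1}/4+19\sigma+W/p_t .$$
Since $\sum_t4^{t-t_*}/p_t\le8$ and $4^{-t_*}T\le1$, we conclude that $\rho_{t_*}\le1+26\sigma+8W$. ∎

Together with Proposition II.2, this proves (1). For an ordinary $(16k,\epsilon)$-expander with $\epsilon\le 1/16$, the last term is at most $C\epsilon\sqrt{kT}$.

## V. Performance Limits for Arbitrary Sensing Matrices

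Now let $\Phi$ be any flux-preserving matrix. Unless stated otherwise, we assume that
$$n\ge16k,\qquad C_0k\ell\le m\le n/2,\qquad T\ge k\ell.\tag{6}$$
These conditions imply $\ell\ge12$. Put $Q=1$ if all nonzero entries of $\Phi$ are equal, and $Q=\log_2(16mT/k^2)$ otherwise. Define
$$\kappa=\log\frac{Qm}{k\ell}\ge1,\qquad\beta=\max\{1,\ell/\kappa\}.$$

We need a standard packing fact. For $h\le N$, there are at least $(N/(4h))^{h/2}$ subsets of $[N]$ of size $h$ whose pairwise intersections have size at most $h/2$. Indeed, a random $h$-set meets a fixed one in more than $h/2$ points with probability at most $2^h(h/N)^{h/2}$, so any maximal family is this large.

The first lemma is in the spirit of the counting of private subsets in cover-free families [11]. Published bounds for the list version of that problem are recalled in [12].

**Lemma V.1.** Let $E_1,\dots,E_N$ be sets of size at most $w$ in a universe of size at most $M$. Let $h\le N$ and $b$ be positive integers with $hb\le M$ and
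$$b\log\frac{eM}{hb}<\frac12\log\frac N{4h}.$$
Then there are disjoint $F_0,G\subseteq[N]$ with $h/2\le|F_0|\le h$ and $|G|\le h+hw/b$, such that $E_i\subseteq\bigcup_{i'\in G}E_{i'}$ for all $i\in F_0$.

*Proof.* Given an $h$-set $F$, start from $Z=\bigcup_{i\in F}E_i$. While some $i\notin F$ has $|E_i\cap Z|\ge b$, put $i$ into a set $G(F)$ and remove $E_i$ from $Z$. Then $|G(F)|\le hw/b$. The final set $Z(F)$ meets every $E_i$ with $i\notin F$ in fewer than $b$ points.

For each $i\in F$, mark $b$ points of $E_i\cap Z(F)$, or all of them if there are fewer than $b$. At most $hb$ points are marked, so there are at most $(eM/(hb))^{hb}$ possible marked sets. By the packing fact, two $h$-sets $F,F'$ with $|F\cap F'|\le h/2$ have the same marked set.

Let $i\in F\setminus F'$. The marked set lies in $Z(F')$, so it contains fewer than $b$ points of $E_i$. Hence all of $E_i\cap Z(F)$ was marked, and it lies in $\bigcup_{i'\in F'}E_{i'}$. The rest of $E_i$ is covered by $G(F)$. Take $F_0=F\setminus F'$ and $G=G(F)\cup F'$. ∎

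Covering the support of a column does not hide it, since the covering entries could be tiny. The next lemma controls their sizes.

**Lemma V.2 (Domination).** Write $\Phi_{jS}=\max_{i\in S}\Phi_{ji}$. For each of the following statements, there are disjoint sets $S,F$ of size at most $k/2$ for which it holds.

(a) $|F|=\lfloor k^2/(32m)\rfloor$, and $\Phi_{ji}\le\Phi_{jS}$ for all $j$ and all $i\in F$. This part needs only $k\le m\le n/2$.

(b) $|F|\ge\lfloor ck^2\beta/m\rfloor$, and for each $i\in F$ the entries with $\Phi_{ji}>2\Phi_{jS}$ sum to at most $\sqrt{k/T}$.

*Proof.* We may assume $k\ge4$, since otherwise $F=\emptyset$ will do. In each row, designate one column holding a largest entry. At least $n/2$ columns are never designated.

Among those columns, choose a random set $U$ of size $\lfloor k/4\rfloor$ and a random further column $i$. Let $X_i=\{j:\Phi_{ji}>\Phi_{jU}\}$. By exchangeability, $\Pr[j\in X_i]\le4/k$ for every $j$. By Markov's inequality, we can fix $U$ so that at least half of the remaining undesignated columns have
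$$|X_i|\le w:=8m/k .$$
Call these columns *candidates*. Their number is $N\ge n/8$.

For (a), let $F$ be any $\lfloor k^2/(32m)\rfloor$ candidates. Let $S$ consist of $U$ and the designated columns of the rows in $\bigcup_{i\in F}X_i$. There are at most $k/4$ such rows.

For (b), put $b=\lfloor\ell/(50\kappa)\rfloor$. If $b=0$, then $\beta<50$ and (a) suffices. Otherwise $\beta=\ell/\kappa$ and $b\ge\beta/100$. Put $h=\lfloor k^2b/(64m)\rfloor\le k/64$. If $h=0$, there is nothing to prove for $c$ small. So assume $h\ge1$, which gives $h\ge k^2b/(128m)$.

To each candidate attach the set
$$E_i=\big\{(j,\lfloor\log_2(1/\Phi_{ji})\rfloor):\ j\in X_i,\ \Phi_{ji}\ge\sqrt{k/T}/w\big\}.$$
At most $Q$ values of the second coordinate occur, so we may take $M=mQ$. Then
$$\frac{eM}{hb}\le128e\,Q\Big(\frac{100\kappa m}{k\ell}\Big)^2\le e^{16}\kappa^2e^{2\kappa}\le e^{20\kappa}.$$
Thus $b\log(eM/(hb))\le2\ell/5$, while $\frac12\log(N/(4h))\ge\ell/2$. Lemma V.1 gives $F=F_0$ and $G$, with $|G|\le k/64+k/8$. Put $S=U\cup G$.

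Let $i\in F$. Its entries outside $X_i$ are dominated by $U$. Its entries recorded in $E_i$ are dominated within a factor of two by $G$. At most $w$ entries remain, each smaller than $\sqrt{k/T}/w$. ∎

**Theorem V.3.** Under (6), every flux-preserving $m\times n$ matrix satisfies
$$R(\Phi)\ge c\Big(k\beta+\Big\lfloor\frac{ck^2\beta}m\Big\rfloor\sqrt{T/k}\Big),$$
and some normalized expander matrix satisfies
$$R(\Phi)\le C\Big(k\ell+\Big\lfloor\frac{Ck^2\ell}m\Big\rfloor\sqrt{T/k}\Big).$$

*Proof.* The upper bound is (1). For the lower bound it suffices to treat the two terms separately.

*Second term.* We use Assouad's method [16]. Take $S,F$ from Lemma V.2(b), put $\delta=\frac18\sqrt{T/k}$, and consider the signals
$$x^V=(T/k)\mathbf 1_S+\delta\mathbf 1_V,\qquad V\subseteq F .$$
They are $k$-sparse and have flux at most $T$.

Let $i\in F\setminus V$. Adding $i$ to $V$ raises the mean $\mu_j=(\Phi x^V)_j\ge(T/k)\Phi_{jS}$ by $\delta\Phi_{ji}$. Row $j$ contributes at most $\min\{\delta\Phi_{ji},\,\delta^2\Phi_{ji}^2/(4\mu_j)\}$ to the squared Hellinger distance. Hence
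$$H^2(\Phi x^V,\Phi x^{V\cup\{i\}})\le\frac{\delta^2k}{2T}+\delta\sqrt{k/T}<\frac14 .$$
Two Poisson product laws whose means are at distance $H$ have Hellinger affinity $e^{-H^2/2}$. Their total variation distance is thus at most $\sqrt{1-e^{-H^2}}\le H$, which here is below $1/2$.

For every value of $\hat x_i$, the losses against $0$ and against $\delta$ add up to at least $\delta/2$. For uniformly random $V$, each $i\in F$ therefore has expected loss at least $\delta/8$. Thus $R(\Phi)\ge|F|\sqrt{T/k}/64$.

*First term.* This is a standard counting argument. Put $a=\beta/300$. By the packing fact, there are at least $(n/(4k))^{k/2}\ge e^{k\ell/4}$ signals $a\mathbf 1_V$, $|V|=k$, with pairwise $H^2\ge ka$. Each has flux $ka\le T$, and each produces at most $s=4ka$ counts with probability at least $3/4$.

We have $\beta\log(m/(k\beta))\le2\ell$. For $\beta=1$ this follows from $m\le n$, and for $\beta=\ell/\kappa$ it follows from $m/(k\beta)\le\kappa e^\kappa$. The logarithm of the number of count vectors with total at most $s$ is therefore at most
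$$s\log\frac{2em}s\le\frac{k\ell}{75}\big(2+\log(150e)\big)\le\frac{k\ell}8 .$$
Any decoder thus identifies a uniformly chosen signal with probability at most $1/4+e^{-k\ell/8}\le1/2$. A loss below $ka/4$ would identify the signal, so $R(\Phi)\ge ka/8$. ∎

**Remark V.4.** Theorem V.3 has the following consequences.

1. *The graphs of [1].* Suppose that $m\asymp k\ell$, that the nonzero entries are equal, and that $k$ is large. Then $\kappa=O(1)$, so the risk is at least of order $k\ell+\sqrt{kT}$ for every decoder. Every $(16k,1/16)$-expander attains this order. The Hellinger bound of [1] at the detectors therefore cannot be transferred to the signal.
2. *The square-root law.* Risk $O(k\ell)$ is attained with $O\big(k\ell+\min\{\sqrt{kT},k^2\ell\}\big)$ detectors. Under (6), it requires $m=\Omega\big(\min\{\sqrt{kT},k^2\ell\}/\min\{\kappa,\ell\}\big)$.
3. *Rates.* For the normalized signal $x/T$, the loss is divided by $T$. As $T\to\infty$, the optimal rate is $T^{-1/2}$ when $m\le ck^2$, and $T^{-1}$ when $m\ge Ck^2\ell$.
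4. *Comparison with dense sensing.* The error bounds of [4] worsen as $m$ grows, and those of [5] do not depend on $m$. Here the term that grows with the flux decays like $1/m$, until it disappears near $m=k^2$.

The domination lemma also shows that the choice of $\ell_1$ in [1] was forced. For convex $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(u,v)=\sum_iv_if(u_i/v_i)$, with the usual limiting conventions. Put
$$a_f=f'(1+)-f'(1-),\qquad b_f=f(0+)+\lim_{t\to\infty}f(t)/t .$$

**Theorem V.5.** Let $k\le m\le\min\{k^2/64,n/2\}$, and let $\Phi\ge0$ have column sums equal to one. Suppose that $D_f(\Phi u,\Phi v)\ge\theta D_f(u,v)$ for some $\theta>0$ and all $k$-sparse probability vectors $u,v$. Then $b_f<\infty$, and all probability vectors satisfy
$$\tfrac12\theta\,b_f\|u-v\|_1\le D_f(u,v)\le\tfrac12b_f\|u-v\|_1 .$$

*Proof.* Lemma V.2(a) gives a set $S$ and two distinct sources $i,i'\in F$. Let $z$ be uniform on $S$, and put
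$$u=(1-\delta)z+\delta\mathbf 1_{\{i\}},\qquad v=(1-\delta)z+\delta\mathbf 1_{\{i'\}} .$$
Then $D_f(u,v)=\delta b_f$. The vector $\Phi z$ is positive wherever column $i$ or column $i'$ is. Expanding $f$ on each side of $1$ gives, as $\delta\to0$,
$$D_f(\Phi u,\Phi v)=\delta a_f\sum_j(\Phi_{ji}-\Phi_{ji'})_++o(\delta)\le\delta a_f+o(\delta).$$
Hence $\theta b_f\le a_f<\infty$.

By convexity, $f$ lies above its one-sided tangents at $1$. It lies below $f(0+)(1-t)$ for $t\le1$, and below $(t-1)\lim_{s\to\infty}f(s)/s$ for $t\ge1$. Summing these inequalities gives $\frac12a_f\|u-v\|_1\le D_f(u,v)\le\frac12b_f\|u-v\|_1$ for all probability vectors, and the claim follows. ∎

## VI. Conclusions

We studied whether compressive photon counting can estimate sparse signals accurately in Hellinger distance. With a fixed matrix and a worst-case signal, about $k^2/m$ faint sources can be hidden in the shot noise of the bright ones. Relative expanders confine the damage to that many sources, up to a logarithmic factor. About $\min\{\sqrt{kT},k^2\}$ detectors are therefore necessary and sufficient to match direct observation.

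The bounds agree up to constants for adjacency matrices with $m\asymp k\ell$. In general they differ by a factor $O(\min\{\kappa,\ell\})$, except in the window $ck^2\beta<m\le Ck^2\ell$, where we do not determine whether the $\sqrt T$ term is present. This window parallels the classical logarithmic gap for disjunct matrices [10], [11].

## References

[1] S. Jafarpour, R. Willett, M. Raginsky, R. Calderbank, "Performance bounds for expander-based compressed sensing in the presence of Poisson noise," Asilomar, 2009. arXiv:0911.1368.

[2] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett, R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," arXiv:1007.2377.

[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," Allerton, 2008.

[4] M. Raginsky, R. Willett, Z. Harmany, R. Marcia, "Compressed sensing performance bounds under Poisson noise," arXiv:0910.5146.

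[5] X. Jiang, G. Raskutti, R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," arXiv:1403.6532.

[6] Y. Li, G. Raskutti, "Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity," arXiv:1604.08943.

[7] A. Pensia, V. Jog, P.-L. Loh, "Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765.

[8] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S. Venkatasubramanian, "Sketching, embedding, and dimensionality reduction for information spaces," arXiv:1503.05225.

[9] V. Chandar, "A negative result concerning explicit matrices with the restricted isometry property," preprint, 2008.

[10] A. D'yachkov, V. Rykov, "Bounds on the length of disjunctive codes," *Problemy Peredachi Informatsii*, 1982.

[11] Z. Füredi, "On $r$-cover-free families," *J. Combin. Theory Ser. A*, 1996.

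[12] A. Mazumdar, S. Pal, "Support recovery in universal one-bit compressed sensing," arXiv:2107.09091.

[13] D. Needell, J. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.

[14] W.-N. Chen, P. Kairouz, A. Özgür, "Breaking the dimension dependence in sparse distribution estimation under communication constraints," COLT, 2021. arXiv:2106.08597.

[15] G. Nemhauser, L. Wolsey, M. Fisher, "An analysis of approximations for maximizing submodular set functions, I," *Math. Programming*, 1978.

[16] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
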